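# Constant-Factor Exemplar Selection for Distances of Negative Type Takes About $k^{1/3}$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exemplar clustering selects $k$ of $n$ data points so that the total distance from the points to their nearest exemplars is small. We ask how many products of the distance matrix with a vector this requires. We consider distances of negative type, which include squared Euclidean, Euclidean, Manhattan, great-circle and kernel distances. If the off-diagonal distances lie in $[1,\Delta]$, then $O(k^{1/3}\log^3(n\Delta))$ products suffice for a randomized polynomial-time constant-factor approximation in exact arithmetic. With unlimited computation, the factor is $2+\epsilon$ for exemplars and $1+\epsilon$ for the associated $k$-means problem, for any fixed $\epsilon>0$. The exponent is optimal for this class: every adaptive randomized algorithm with a constant factor needs $\Omega(k^{1/3}/\log^{4/3}k)$ products. For general metrics, $\Omega(k/\log k)$ products are needed.

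## 1 Introduction

A large distance or similarity matrix is often much easier to apply to a vector than to write down. Malioutov, Kumar and Yen [21] proposed to base exemplar selection on this operation, so that one algorithm could serve low-rank, sparse, circulant and other structured matrices. Their greedy method multiplies the matrix by $r$ sampled sign patterns for each exemplar. Its general guarantee for the similarity objective is $1-1/e-e^{-kr/n}$, which is informative only when the number of products $kr$ is of order $n$. That many products would reveal the whole matrix. Their work raises the question of how many products exemplar clustering really needs.

Other methods bring the number down to about $k$, because one product returns a column. Adaptive sampling gives a constant-factor approximation from $O(k)$ columns [1, 26]. For kernel $k$-means, Nyström sampling gives a cost-preserving sketch [9] from $\tilde O(k/\epsilon)$ columns [23], which is nearly optimal when individual entries are counted [14]. Sparsification [20] and linear sketches for coverage [13] shrink the related maximization problems. We know of no earlier constant-factor guarantee for the sum of distances that uses $o(k)$ products.

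We show that for distances of negative type the answer is $k^{1/3}$, up to factors logarithmic in $n$ and in the aspect ratio (Theorems 4.1 and 5.1). The algorithm returns the exemplars and an assignment of all $n$ points, although it makes far too few products to read the exemplars' columns. For general metrics, at most a logarithmic saving over $k$ is possible. The same arguments show that about $n^{1/3}$ products are necessary and sufficient to estimate *all* distances of negative type to constant relative error. In particular, this is the cost of computing a Johnson–Lindenstrauss embedding from a Gram matrix.

The algorithm combines deflation, as in trace and diagonal estimation [5, 22], with polynomial square roots, as in Gaussian sampling [8]. Balancing rank against degree also produces a cube root in low-rank approximation [4]. These tools give an error proportional to the trace of the matrix, which can greatly exceed the clustering cost. We remove this dependence by repeatedly changing coordinates with an optimal design, in the spirit of iterative row sampling [19].

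The lower bound is the harder part. It uses Gaussian conditioning under adaptive queries [6, 25] and a change of measure from adaptive sensing [3]. The general reduction to block Krylov methods [7, 11] replaces $q$ queries by a space of dimension about $q^2$, which is too costly here. We instead encode the queries by a single $q\times q$ nilpotent matrix and apply potential theory to the minors of its resolvent.

Section 2 fixes the model and the tools. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 proves the lower bounds.

## 2 Background: exemplar clustering and matrix-vector products

Let $D$ be a symmetric $n\times n$ matrix with zero diagonal and other entries in $[1,\Delta]$, where $\Delta$ is known. For $1\le k<n$, exemplar clustering is the problem
$$\mathrm{OPT}=\min_{|A|\le k}\ \sum_{i=1}^n\min_{j\in A}D_{ij}.$$
An algorithm accesses $D$ only through products $Dv$, for adaptively chosen real vectors $v$. Arithmetic is exact. The letters $c,C$ denote positive absolute constants whose values may change.

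The matrix $D$ has *negative type* if $v^TDv\le0$ whenever $v\perp\mathbf 1$. Equivalently, $D_{ij}=\|x_i-x_j\|^2$ for some vectors $x_i$, which the algorithm does not know. See [12] for this equivalence and for the metric examples above. Center the vectors and let $X=[x_1,\dots,x_n]$. Then
$$K:=X^TX=-\tfrac12JDJ,\qquad J=I-\mathbf 1\mathbf 1^T/n,$$
so a product with $K$ costs one product with $D$. Our algorithm uses only $K$, and hence also applies when products with a kernel matrix are given.

All partitions below have at most $k$ parts. For a partition $\mathcal P$, let $\Pi_{\mathcal P}$ be the projection that averages coordinates within each part. For $N\succeq0$ put
$$\mathrm{cost}_N(\mathcal P)=\|N^{1/2}(I-\Pi_{\mathcal P})\|_F^2=\sum_{S\in\mathcal P}\frac1{|S|}\sum_{\{i,j\}\subseteq S}(e_i-e_j)^TN(e_i-e_j).\tag{1}$$
Thus $\mathrm{cost}_K$ is the $k$-means objective. Its minimum satisfies $\frac12\le\mathrm{OPT}_{\rm km}\le\mathrm{OPT}$.

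We use three known facts.

**Fact 1** [24]. Let $N\succeq0$, $0<\theta<1$, and let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors. Then $\frac1\ell\sum_jg_j^TNg_j\in(1\pm\theta)\operatorname{tr}N$, except with probability $2e^{-\theta^2\ell/8}$.

**Fact 2** [15, Corollary 10.9]. Let $h\ge4$, let $\Omega$ be a standard Gaussian matrix with $2h$ columns, and let $\Pi$ project onto the range of $Y\Omega$. Then $\|(I-\Pi)Y\|^2\le C_0\|Y\|_F^2/h$, except with probability $6e^{-h}$. Here $C_0$ is an absolute constant.

**Fact 3** [16, 17]. Given vectors $b_i$ spanning at most $r$ dimensions, one can find in polynomial time weights $\omega_i\ge0$ with $\sum_i\omega_i\le2r$ and $b_jb_j^T\preceq\sum_i\omega_ib_ib_i^T$ for every $j$.

We call the matrix $B$ with columns $\sqrt{\omega_i}\,b_i$ a *design* for the $b_i$. Each $b_j$ equals $Bw$ for some $\|w\|\le1$.

## 3 Exemplar selection with few products

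### 3.1 Random projection without a square root

A random projection of the points requires Gaussian vectors with covariance $K$, whereas $Kg$ has covariance $K^2$. Algorithm 1 produces covariance $K-N$, where the missing part $N$ is small in coordinates specified by a matrix $B$. It uses a polynomial $P$ of degree $O(1+\sqrt{L/\eta})$, constructed in Lemma 4.1, such that
$$xP(x)^2\le1\quad\text{and}\quad x-x^2P(x)^2\le\eta\qquad\text{for }0\le x\le L.\tag{2}$$

> **Algorithm 1: Sketch$(B,m,\eta,\ell)$**
>
> 1. Set $h=\lceil(m/\eta)^{1/3}\rceil+\ell$ and $L=C_0m/h$. Draw a standard Gaussian $\Omega$ with $2h$ columns and compute $KB\Omega$.
> 2. Orthonormalize $B\Omega$ in the form defined by $K$, discarding null directions. This gives $Q$ and $KQ$, where $XQ$ is an orthonormal basis of the range of $XB\Omega$.
> 3. Let $B'=(I-QQ^TK)B$. Write $K'=B'^TKB'$, without forming it.
> 4. For $j\le\ell$ compute $w_j=Qg_j+B'P(K')g_j'$, using fresh standard Gaussian vectors.
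> 5. Return $T=\ell^{-1/2}[Kw_1,\dots,Kw_\ell]^T$.

### 3.2 From additive to relative error

Let $a_1,a_2,\dots$ be at most $n^2$ vectors spanning at most $r$ dimensions, with $a_i^TKa_i\le\Delta$. Algorithm 2 improves upper bounds on these quantities down to a tolerance $\lambda$. For a target accuracy $\epsilon\in(0,1)$, set $\ell_0=\lceil C\log(n\Delta/\epsilon)\rceil$ with $C$ large.

> **Algorithm 2: Design$(\{a_i\},r,\lambda)$**
>
> 1. Set $u_i=\Delta$ for all $i$.
> 2. Repeat $\max\{0,\lceil\log_2(\Delta/\lambda)\rceil\}$ times:
>    - Find a design $B$ for the vectors $a_i/\sqrt{u_i}$.
>    - Compute $T=\mathrm{Sketch}(B,2r,\frac12,\ell_0)$.
>    - Set $u_i\leftarrow2\|Ta_i\|^2+u_i/2$ for all $i$.
> 3. Return a design for the vectors $a_i/\sqrt{u_i}$.

### 3.3 The clustering algorithm

A partition splits each point into a cluster mean and a residual. We sketch the differences of the means to relative accuracy, and the residuals to an accuracy set by the current cost. Clustering the sketch then improves the partition. Fix a $\gamma$-approximation algorithm for $k$-means on explicitly given points, where $\gamma\ge1$ is a constant.

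> **Algorithm 3: Exemplar selection**
>
> Set $\theta=\epsilon/(100\gamma)$ and let $\mathcal P$ have one part. Repeat $\lceil\log_2(8n\Delta/\epsilon)\rceil$ times:
>
> 1. Use Fact 1 with $\ell_0$ samples to find $\Phi\in[\mathrm{cost}_K(\mathcal P),\,3\,\mathrm{cost}_K(\mathcal P)]$.
> 2. Let $B_1=\mathrm{Design}(\{\Pi_{\mathcal P}(e_i-e_j)\}_{i<j},\,k,\,\Phi/n)$.
> 3. Let $B=[\,B_1,\ \sqrt{k/\Phi}\,(I-\Pi_{\mathcal P})\,]$ and $T=\mathrm{Sketch}(B,\,3k,\,(\theta/14)^2,\,\lceil\ell_0/\theta^2\rceil)$.
> 4. Replace $\mathcal P$ by a $\gamma$-approximate $k$-means partition of the columns of $T$.
>
> Finally, make $\lceil C/\epsilon\rceil$ trials, each choosing a uniformly random exemplar in every part. Estimate each trial's assignment cost within $1\pm\epsilon/20$ by Fact 1. Return $\mathcal P$ and the best trial.

## 4 Theoretical analysis

### 4.1 Guarantees for the sketch

**Lemma 4.1.** *For $L,\eta>0$, some polynomial of degree $O(1+\sqrt{L/\eta})$ satisfies (2).*

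*Proof.* The Jackson kernel of order $d$ is an even, nonnegative trigonometric polynomial of degree at most $2d$. On $[-\pi,\pi]$ it has integral one and second moment at most $C/d^2$. Its convolution with $\operatorname{sign}(\sin t)$ is odd and invariant under $t\mapsto\pi-t$. It therefore equals $S(\sin t)$ for an odd polynomial $S$ of degree at most $2d$, with $|S|\le1$ on $[-1,1]$.

Markov's inequality gives $1-S(\sin t)\le C/(dt)^2$ for $0<t\le\pi/2$. Hence $y^2(1-S(y)^2)\le C/d^2$ on $[0,1]$. Take $P(x)=S(\sqrt{x/L})/\sqrt x$ and $d=\lceil\sqrt{CL/\eta}\rceil$. ∎

**Lemma 4.2.** *Suppose $\operatorname{tr}(B^TKB)\le m$, where $m\ge1$, $0<\eta<1$ and $\ell\ge4$. Algorithm 1 uses $O(\ell(m/\eta)^{1/3})$ products. Except with probability $6e^{-\ell}$, the choice of $\Omega$ determines a matrix $N$ with*
$$0\preceq N\preceq K,\qquad B^TNB\preceq\eta I,$$
*such that, given $\Omega$, the rows of $T$ are independent centered Gaussians with covariance $(K-N)/\ell$.*

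*Proof.* Since $KQ$ is stored, applying $K'$ costs one product. The total is $2h+\ell(\deg P+1)$, and $\deg P=O((m/\eta)^{1/3})$.

Put $Y=XB$, $\Pi=XQQ^TX^T$ and $Y'=XB'=(I-\Pi)Y$. Then $K'=Y'^TY'=Y^TY'$. Outside the exceptional event of Fact 2, $\|K'\|\le L$. The vector $Xw_j$ has covariance
$$\Sigma=\Pi+Y'P(K')^2Y'^T.$$
The two summands have orthogonal ranges, so (2) gives $\Sigma\preceq I$. Set $N=X^T(I-\Sigma)X$. Then $Kw_j$ has covariance $K-N$, and $B^TNB=K'-K'^2P(K')^2\preceq\eta I$. ∎

By the rank-one case of Fact 1, for each fixed $a$ and $0<\theta'<1$ we have
$$\|Ta\|^2\in(1\pm\theta')\,a^T(K-N)a,\tag{3}$$
except with probability $2e^{-\theta'^2\ell/8}$. In Algorithm 2 we use (3) for the $a_i$, with $\theta'=1/2$. In Algorithm 3 we use it for all $e_i-e_j$, with $\theta'=\theta/2$. By the choice of $\ell_0$, these events, those of Lemma 4.2 and the estimates $\Phi$ all hold with probability at least $0.99$. We assume them below.

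### 4.2 Guarantees for distances

**Lemma 4.3.** *At the end of Algorithm 2, $a_i^TKa_i\le u_i\le6a_i^TKa_i+\lambda$ for all $i$. The returned design satisfies $\operatorname{tr}(B^TKB)\le2r$.*

*Proof.* While the $u_i$ are upper bounds, Fact 3 gives $\operatorname{tr}(B^TKB)\le2r$. Lemma 4.2 then applies and gives $a_i^TNa_i\le u_i/2$. By (3), the updated value lies between $a_i^TKa_i$ and $3a_i^TKa_i+u_i/2$. Induction finishes the proof. ∎

**Corollary 4.1.** *Let $D$ have negative type and off-diagonal entries in $[1,\Delta]$. With $O(n^{1/3}\epsilon^{-7/3}\log^2(n\Delta/\epsilon))$ products one can compute $T$ such that, with probability at least $0.9$,*
$$\|T(e_i-e_j)\|^2\in(1\pm\epsilon)D_{ij}\qquad\text{for all }i,j.$$

*Proof.* Run Algorithm 2 on the vectors $e_i-e_j$ with $r=n$ and $\lambda=1$, so that $u_{ij}\le7D_{ij}$. Sketch the resulting design with $m=2n$, $\eta=\epsilon/14$ and $\ell=\lceil\ell_0/\epsilon^2\rceil$. The matrix $N$ accounts for at most $\epsilon D_{ij}/2$ of each distance. Apply (3) with $\theta'=\epsilon/2$. ∎

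### 4.3 Approximation guarantee for clustering

**Lemma 4.4.** *In each round of Algorithm 3 there is a number $\Phi_0\ge0$ such that every partition $\mathcal Q$ satisfies*
$$\big|\mathrm{cost}_{T^TT}(\mathcal Q)+\Phi_0-\mathrm{cost}_K(\mathcal Q)\big|\le\theta\,\big(\mathrm{cost}_K(\mathcal Q)+\Phi\big).$$

*Proof.* We have $\operatorname{tr}(B^TKB)\le2k+k$, so Lemma 4.2 applies with $\eta=(\theta/14)^2$. Put $\Phi_0=\mathrm{cost}_N(\mathcal P)\le\Phi$ and $\Psi=\mathrm{cost}_K(\mathcal Q)+\Phi$. Decompose
$$N^{1/2}(I-\Pi_{\mathcal Q})=N^{1/2}(I-\Pi_{\mathcal P})-N^{1/2}(I-\Pi_{\mathcal P})\Pi_{\mathcal Q}+N^{1/2}\Pi_{\mathcal P}(I-\Pi_{\mathcal Q}).$$
The first term has squared Frobenius norm $\Phi_0$. The second has rank at most $k$ and squared operator norm at most $\eta\Phi/k$, so its squared Frobenius norm is at most $\eta\Phi$.

For the third term, Lemmas 4.2 and 4.3 give $a^TNa\le\eta(6a^TKa+\Phi/n)$ for each $a=\Pi_{\mathcal P}(e_i-e_j)$. Summing as in (1) bounds its squared Frobenius norm by
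$$\eta\big(6\|X\Pi_{\mathcal P}(I-\Pi_{\mathcal Q})\|_F^2+\Phi\big)\le13\eta\Psi.$$
Here we used $\|X\Pi_{\mathcal P}(I-\Pi_{\mathcal Q})\|_F\le\sqrt{\mathrm{cost}_K(\mathcal Q)}+\sqrt\Phi$.

Thus $\sqrt{\mathrm{cost}_N(\mathcal Q)}$ and $\sqrt{\Phi_0}$ differ by at most $(1+\sqrt{13})\sqrt{\eta\Psi}$, and their sum is at most $\sqrt{2\Psi}$. It follows that
$$|\mathrm{cost}_N(\mathcal Q)-\Phi_0|\le7\sqrt\eta\,\Psi=\theta\Psi/2.$$
Finally, (1) and (3) give $|\mathrm{cost}_{T^TT}(\mathcal Q)-\mathrm{cost}_{K-N}(\mathcal Q)|\le\theta\Psi/2$. Add the two bounds. ∎

**Theorem 4.1.** *Let $D$ have negative type and off-diagonal entries in $[1,\Delta]$, and let $\gamma$ be constant. Algorithm 3 makes*
$$O\big(k^{1/3}\epsilon^{-3}\log^3(n\Delta/\epsilon)\big)$$
*products. With probability at least $0.9$, its partition has $k$-means cost at most $(1+\epsilon)\gamma\,\mathrm{OPT}_{\rm km}$, and assigning each part to its exemplar costs at most $2(1+\epsilon)\gamma\,\mathrm{OPT}$. Apart from the $k$-means calls, it uses polynomially many arithmetic operations.*

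One may take $\gamma=1$ by exhaustive search, or $\gamma=6.36$ in polynomial time [2].

*Proof.* Let $\mathcal Q$ be the partition found in Step 4. Apply Lemma 4.4 to $\mathcal Q$ and to an optimal partition. Since $\Phi_0\le\gamma\Phi_0$, we obtain
$$(1-\theta)\,\mathrm{cost}_K(\mathcal Q)\le\gamma(1+\theta)\mathrm{OPT}_{\rm km}+2\gamma\theta\Phi.$$
Therefore
$$\mathrm{cost}_K(\mathcal Q)\le\gamma(1+0.03\epsilon)\mathrm{OPT}_{\rm km}+0.07\epsilon\,\mathrm{cost}_K(\mathcal P).$$
The initial cost is at most $n\Delta/2$, and $\mathrm{OPT}_{\rm km}\ge1/2$. Iterating shows that the final cost is at most $\gamma(1+\epsilon/4)\mathrm{OPT}_{\rm km}$.

By (1), a random trial has expected assignment cost $2\,\mathrm{cost}_K(\mathcal P)$. By Markov's inequality, it is at most $1+\epsilon/8$ times this value with probability at least $\epsilon/9$. An assignment $i\mapsto j(i)$ costs $\operatorname{tr}(E^TKE)$, where $E$ has columns $e_i-e_{j(i)}$. Fact 1 therefore evaluates all trials with $O(\epsilon^{-3}\log(2/\epsilon))$ products. With probability at least $0.95$, some trial is good and all estimates are accurate. The resulting factor is at most
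$$2\gamma\Big(1+\frac\epsilon4\Big)\Big(1+\frac\epsilon8\Big)\frac{1+\epsilon/20}{1-\epsilon/20}\le2\gamma(1+\epsilon).$$

There are $O(\ell_0)$ rounds. Since $\Phi/n\ge1/(2n)$, each uses $O(k^{1/3}\ell_0^2)$ products in Step 2 and $O(k^{1/3}\theta^{-8/3}\ell_0)$ in Step 3. ∎

## 5 Lower bounds

**Theorem 5.1.** *There is a constant $c_0>0$ with the following property. Let $n>k\ge2$, $\alpha\ge1$ and $q\ge1$. Suppose a randomized adaptive algorithm makes at most $q$ products and, with probability at least $1/2$, returns at most $k$ exemplars of cost at most $\alpha\,\mathrm{OPT}$.*

*(a) If it does so for every $n$-point metric of negative type with off-diagonal entries in $[1,k^{11}]$, then*
$$q^3\ge\frac{c_0\,k}{\alpha^2\log^4k}.$$

*(b) If it does so for every $n$-point metric with off-diagonal entries in that range, then $q\ge c_0k/(\alpha^2\log k)$.*

By taking $c_0$ small, we may assume that $p=\lceil(k+1)/2\rceil$ is large and that $q\le p$.

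Write $\mathrm{GOE}_m$ for a symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance $1/m$ above the diagonal and $2/m$ on it. We use the following standard estimates [10, 18].

- A $\mathrm{GOE}_m$ matrix has norm at most $5/2$, except with probability $2e^{-m/16}$.
- For $m\ge16q$, a standard Gaussian $m\times q$ matrix has least singular value at least $\sqrt m/2$, except with probability $e^{-m/32}$.
- For $\Lambda\succeq0$ and standard Gaussian $g$, we have $g^T\Lambda g\le2\operatorname{tr}\Lambda+3t\|\Lambda\|$, except with probability $e^{-t}$.

### 5.1 Reduction to finding a small diagonal entry

Call a symmetric $p\times p$ matrix $M$ *admissible with index $a$* if $1\le M_{ii}\le p^2$ and $|M_{ij}|\le M_{ii}$ for all $i,j$, and $M_{ii}>4\alpha M_{aa}$ for all $i\ne a$.

**Lemma 5.1.** *An algorithm as in Theorem 5.1(b) yields one that makes $3q$ products with $M$ and finds $a$ with probability at least $0.4$, for every admissible $M$ with $a\ne p$. An algorithm as in (a) does the same for every such $M$ that is positive semidefinite.*

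*Proof.* Let $Y$ be symmetric, with $Y_{ii}=M_{ii}/2$ and $Y_{ij}=p^9+p^6\xi_{ij}$ for independent standard Gaussians $\xi_{ij}$, $i<j$. On $p$ pairs of *sites*, define
$$D_0=Y\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}-\frac12M\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Its diagonal is zero, and the two sites of pair $i$ are at distance $M_{ii}$.

With probability at least $0.99$, all $|\xi_{ij}|\le p$. Sites in different pairs are then at distance $(1\pm0.1)p^9$. The distances from a site of pair $j$ to the two sites of pair $i$ differ by $|M_{ij}|\le M_{ii}$. Hence $D_0$ is a metric. Also $\|Y-p^9(\mathbf 1\mathbf 1^T-I)\|\le p^8$, so $Y$ is negative definite on $\mathbf 1^\perp$. Thus $D_0$ has negative type if $M\succeq0$.

Delete one site of pair $p$ if necessary, leaving $k+1$ sites. Distribute $n$ points evenly among them, so that each gets between $\nu=\lfloor n/(k+1)\rfloor$ and $2\nu$ points. The distance between distinct points is $1$ plus $k+1$ times the distance between their sites. This preserves both properties and gives entries in $[1,k^{11}]$.

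Choosing an exemplar at every site except one site of pair $a$ costs at most $4\nu(k+1)M_{aa}$. Every solution misses some site, and missing a site of pair $i$ costs at least $\nu(k+1)M_{ii}$. An $\alpha$-approximation therefore identifies $a$.

A product with the distance matrix reduces to one product with $M$ and one with $Y$. It remains to simulate $Y$ without knowing its diagonal. Let $V$ contain the queries to $Y$ so far, including the current one. Call $i$ *hidden* if some symmetric matrix $A_i$, with entries in $[-1,1]$, satisfies $A_iV=0$ and $\operatorname{diag}A_i=e_i$. An index that ceases to be hidden never becomes hidden again.

At most $2q$ indices are not hidden. To see this, let $I_1$ index a maximum-volume basis among the rows of $V$, and let $I_2$ index one among the remaining rows. For $i\notin I_1\cup I_2$, Cramer's rule gives $y,y'\in\ker V^T$ with entries in $[-1,1]$ and $y_i=y_i'=1$, supported on $I_1\cup\{i\}$ and $I_2\cup\{i\}$ respectively. Take $A_i=(yy'^T+y'y^T)/2$.

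The simulator queries $Me_i$ when $i$ ceases to be hidden. It draws each answer for $Y$ from its conditional law given the earlier answers, treating the hidden diagonal entries as zero.

Subtracting $\sum_{i\text{ hidden}}Y_{ii}A_i$ from $Y$ removes those entries and leaves $YV$ unchanged. It shifts $(\xi_{ij})$ by a vector of length at most $p\cdot p^3/p^6=p^{-2}$. For fixed $V$, the true and modified laws of $YV$ are thus Gaussians with the same support and covariance, at Mahalanobis distance at most $p^{-2}$. The same bound holds for the conditional laws of the last answer. The whole simulation therefore has total variation error at most $q/p^2\le1/p$. ∎

### 5.2 Hiding a diagonal entry

**Lemma 5.2.** *Let $\omega$ be a standard Gaussian vector. Consider finitely many observations, equal to $\langle l_j,\omega\rangle$ under $\mathbb P_0$ and to $\langle l_j,\omega\rangle+s_j$ under $\mathbb P_1$, where $l_j,s_j$ are functions of the earlier observations. Define*
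$$\mathcal I=\min\{\|\delta\|^2:\ \langle l_j,\delta\rangle=s_j\text{ for all }j\},$$
*with $\min\emptyset=\infty$. For every event $\mathcal A$ determined by the observations and every $t\ge0$,*
$$\mathbb P_1(\mathcal A)\ge e^{-t}\,\mathbb P_0(\mathcal A\cap\{\mathcal I\le t\})^2.$$

*Proof.* Orthonormalize the $l_j$ in order. While the constraints on $\delta$ are consistent, a linearly dependent observation is the same function of the past under both laws. Every other observation gives a normalized innovation $\zeta_j$, conditionally $N(0,1)$ under $\mathbb P_0$ and $N(m_j,1)$ under $\mathbb P_1$. The mean $m_j$ is determined by the past. Set $m_j=0$ after any inconsistency.

On $\{\mathcal I<\infty\}$ we have $\sum_jm_j^2=\mathcal I$, and the likelihood ratio is $\mathcal L=\exp(\sum_jm_j\zeta_j-\mathcal I/2)$. The exponential martingale $\exp(-\sum_jm_j\zeta_j-\frac12\sum_jm_j^2)$ has mean one under $\mathbb P_0$. Hence $\mathbb E_0[\mathcal L^{-1};\,\mathcal I\le t]\le e^t$. Apply Cauchy–Schwarz to $\mathcal L^{1/2}\mathcal L^{-1/2}$ on $\mathcal A\cap\{\mathcal I\le t\}$. ∎

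From now on, $q$ denotes the number of products with $M$, rounded up to a power of two. This changes only $c_0$. Fix the algorithm's random choices. We may assume that its queries are the orthonormal columns of a matrix $V$. Write $\rho_a=V^Te_a$, so that
$$\sum_a\rho_a\rho_a^T=I_q.\tag{4}$$

Both hard distributions have the form $M=M_0-\tau e_ae_a^T$, with $a$ uniform and independent of $M_0$. Let $\mathbb P_0$ describe a run on $M_0$, and let $\mathcal I_a$ be the quantity in Lemma 5.2 for index $a$. It suffices to establish two properties:

**(i)** With probability at least $0.95$, $M$ is admissible with index $a$, and in case (a) also positive semidefinite.

**(ii)** With probability at least $0.9$ over a run on $M_0$ and the choice of $a$, we have $\mathcal I_a\le0.01$.

Indeed, a run on $M_0$ outputs $a$ with probability at most $1/p$. By (ii), Lemma 5.2 and Jensen's inequality, a run on $M$ fails with probability at least $e^{-0.01}(0.9-1/p)^2>0.75$. This contradicts (i) and Lemma 5.1.

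*Proof of Theorem 5.1(b).* Suppose the bound fails. Let $H_0$ be $\mathrm{GOE}_p$, and set
$$\sigma=4\sqrt{\ln p},\qquad\tau=60\alpha\sigma,\qquad M_0=\sqrt p\,H_0+(10\sigma+\tau)I.$$
With high probability all entries of $\sqrt pH_0$ have magnitude at most $\sigma$, which gives (i).

Let $\bar e=(I-VV^T)e_a$. Shifting $\sqrt pH_0$ by $-\tau(e_ae_a^T-\bar e\bar e^T)$ changes all answers exactly as the planted term does. Hence $\mathcal I_a\le\tau^2\|\rho_a\|^2$. By (4), its average over $a$ is at most $\tau^2q/p\le Cc_0$. Markov's inequality gives (ii). ∎

### 5.3 A hard positive semidefinite matrix

Suppose the bound in (a) fails. Let $\kappa\in[\ln p,2\ln p]$ be a power of two, and let $A$ be a sufficiently large constant power of two. For small $c_0$ we have $q^3\le p\le e^\kappa$.

Define a block diagonal matrix $\Lambda$, with one block $\Lambda_s$ of dimension
$$m_s=A\kappa q^3/s$$
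for each scale $s=1,2,4,\dots,2q^2$.

- If $s\le\kappa q$, the block is *low*. It is diagonal, and its entries are the $q$ Gauss–Chebyshev nodes of $[s,2s]$, each repeated $m_s/q\ge Aq$ times.
- If $s>\kappa q$, the block is *high*. It equals $\frac s2(3I+H_s)$, for an independent $\mathrm{GOE}_{m_s}$ matrix $H_s$.

With probability at least $0.99$, every $\Lambda_s$ has spectrum in $[s/4,3s]$. In that case $\operatorname{tr}\Lambda\le C\kappa^2q^3$ and $\|\Lambda\|\le6q^2$.

Independently, let $G$ be a standard Gaussian matrix with $p$ rows, and let $H_0$ be $\mathrm{GOE}_p$. Put
$$M_0=G\Lambda G^T+\sigma H_0+(10\sigma+\tau)I,\qquad\sigma=C_1\kappa^2q^3,\qquad\tau=60\alpha\sigma.$$
For a large constant $C_1$, with probability at least $0.95$ we have $\|H_0\|\le3$, and $G\Lambda G^T$ is positive semidefinite with diagonal at most $\sigma$. Then $M\succeq7\sigma I$, and its off-diagonal entries have magnitude at most $4\sigma$. Moreover $M_{aa}\le14\sigma$, while $\tau\le M_{ii}\le\tau+14\sigma\le p^2$ for $i\ne a$. This proves (i).

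For (ii), define
$$Z=G^TV,\qquad U=\Lambda Z.$$
The term $GU$ is the noise that masks the planted entry. We must show that adaptive queries cannot give $U$ too many small singular values. The next lemma handles the high blocks, whose dimensions can be far below $q^2$. Its proof is a second-moment argument of the kind used for random transfer matrices.

**Lemma 5.3.** *Let $H$ be $\mathrm{GOE}_m$ with $m\ge8q$. Fix $y\in[-1,1]$, a $q$-dimensional subspace $\mathcal N_0$, and $\phi_0\in\mathcal N_0$. For $t\le q$, let $z_t$ be a function of $Hz_1,\dots,Hz_{t-1}$ that lies in*
$$\mathcal N_{t-1}:=\mathcal N_0+\operatorname{span}(Hz_1,\dots,Hz_{t-1}).$$
*Then there is a random vector $\phi$, orthogonal to every $(H-yI)z_t$ and with projection $\phi_0$ onto $\mathcal N_0$, such that*
$$\mathbb E\|\phi\|^2\le Cq\,e^{Cq^2/m}\|\phi_0\|^2.$$

*Proof.* Start with $\phi=\phi_0$. Before query $t$, let $\mathcal N=\mathcal N_{t-1}$, and let $\mathcal Z\subseteq\mathcal N$ be the span of the earlier queries, with projection $\Pi$. We maintain $\phi\in\mathcal N$ and track
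$$f=(I-\Pi)\phi,\qquad\psi=(I-\Pi)H\Pi\phi,\qquad\mathcal E=\|f\|^2-y\langle f,\psi\rangle+\|\psi\|^2.$$
Both vectors lie in $\mathcal N\cap\mathcal Z^\perp$, and $\mathcal E\ge\frac12(\|f\|^2+\|\psi\|^2)$. Initially $\mathcal E=\|\phi_0\|^2$.

A query in $\mathcal Z$ changes nothing. Otherwise, let $v$ be its normalized component orthogonal to $\mathcal Z$. Given the past, $(I-\Pi)Hv$ is a centered Gaussian with covariance $(I-\Pi+vv^T)/m$. Write it as $\xi+\beta e$, where $\xi\in\mathcal N$ and $e\perp\mathcal N$ is a unit vector. Then $m\beta^2$ is chi-squared with at least $m-2q$ degrees of freedom, and is independent of $\xi$.

Put $f_v=\langle f,v\rangle$ and $\psi_v=\langle\psi,v\rangle$. Replace $\phi$ by $\phi+\zeta e$, where
$$\beta\zeta=yf_v-\psi_v-\langle f,\xi\rangle.$$
This makes $\phi$ orthogonal to $(H-yI)v$ and preserves all earlier constraints. With $\xi^\circ=\xi-\langle\xi,v\rangle v$, the tracked vectors become
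$$f'=f-f_vv+\zeta e,\qquad\psi'=\psi-\psi_vv+f_v(\xi^\circ+\beta e).$$
Terms linear in $\xi$ have conditional mean zero. Thus, given the past,
$$\mathbb E\mathcal E'-\mathcal E=-(f_v^2-yf_v\psi_v+\psi_v^2)+\mathbb E\zeta^2-yf_v(yf_v-\psi_v)+f_v^2\,\mathbb E(\|\xi^\circ\|^2+\beta^2).$$
The last expectation is at most $1$, and
$$\mathbb E\zeta^2\le\frac{m}{m-2q-2}\Big((yf_v-\psi_v)^2+\frac{2\|f\|^2}m\Big).$$
The leading terms cancel, leaving $\mathbb E\mathcal E'\le(1+Cq/m)\mathcal E$. Each step increases $\|\phi\|^2$ by $\zeta^2\le2\mathcal E'$. Summing over the steps proves the lemma. ∎

The next lemma combines the scales. It rests on the fact that the minors of $(I-x\Xi)^{-1}$, of every size, have degree at most $q$.

**Lemma 5.4.** *Let $\Xi$ be a strictly upper triangular $q\times q$ matrix, and let $F(x)=(I-x\Xi)^{-1}$. For $1\le r\le q$, the $r$-th smallest eigenvalue $\lambda_r$ of*
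$$W=\int_1^{4q^2}F(x)^TF(x)\,e^{-2x/q}\,dx$$
*is at least $cr$.*

*Proof.* Let the columns of $B$ be orthonormal eigenvectors for the $r$ smallest eigenvalues. Put
$$R(x)=\det\big(B^TF(x)^TF(x)B\big),\qquad h(x)=\|F(x)B\|_F^2/r.$$
Since $\det(I-x\Xi)=1$, each minor of $F(x)$ equals, up to sign, a complementary minor of $I-x\Xi$. Cauchy–Binet therefore gives $\deg R\le2q$. Also $R(0)=1$, $R^{1/r}\le h$ on the real line, and $\int_1^{4q^2}h(x)e^{-2x/q}dx\le\lambda_r$.

Set $x_0=r$ and $x_1=4q^2/r$. The harmonic measure of $[x_0,x_1]$ seen from $0$ has probability density
$$\mu(x)=\frac{\sqrt{x_0x_1}}{\pi x\sqrt{(x-x_0)(x_1-x)}}.$$
Let $\mathcal G$ be the Green function of the interval's complement, with pole at infinity. Then
$$\mathcal G(0)=\ln\frac{\sqrt{x_1}+\sqrt{x_0}}{\sqrt{x_1}-\sqrt{x_0}}\le\frac{3r}{2q}.$$
The function $\ln|R|-2q\mathcal G$ is subharmonic off the interval, including at infinity. Consequently $0\le\int\mu\ln R+3r$, so $\int\mu\ln h\ge-3$.

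We have $\int x\mu(x)\,dx=\sqrt{x_0x_1}=2q$. Jensen's inequality now gives
$$\ln\lambda_r\ge\int\mu\ln\frac{h\,e^{-2x/q}}{\mu}\ge-7+\ln r-\int\mu\ln(r\mu).$$

It remains to bound the last integral. Put $b=x_1/x_0\ge4$ and $\tilde\mu(t)=r\mu(rt)$ for $t\in[1,b]$. We have $\tilde\mu(t)\le C/(t\sqrt{t-1})$ for $t\le b/2$, and $\tilde\mu(t)\le C/(b\sqrt{b-t})$ otherwise. Hence $\int\tilde\mu^{3/2}\le C$. By Jensen's inequality again, $\int\tilde\mu\ln\tilde\mu\le2\ln\int\tilde\mu^{3/2}\le C$. ∎

**Lemma 5.5.** *In a run on $M_0$, with probability at least $0.95$, the matrix $U^TU$ is invertible and $\operatorname{tr}(U^TU)^{-1}\le C/q^3$.*

*Proof.* Condition on $H_0$. At step $t$, reveal $z_t=G^Tv_t$, then $u_t=\Lambda z_t$, then $Gu_t$. These determine the answer.

Given $\Lambda$ and the values revealed so far, the compression of $G$ to the orthogonal complements of its left and right queries is a fresh Gaussian matrix. The rest of $G$ is determined by those values. In particular, $z_t$ is a known vector in $\operatorname{span}(u_1,\dots,u_{t-1})$, plus the projection of a fresh standard Gaussian $g_t$ onto the complement of that span.

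We can therefore generate the run from Gaussian vectors independent of $\Lambda$, accessing $\Lambda$ only through the products $\Lambda z_t$. In this representation $z_t-g_t\in\operatorname{span}(u_1,\dots,u_{t-1})$. With $\Gamma=[g_1,\dots,g_q]$, this says that
$$Z=\Gamma+\Lambda Z\Xi$$
for a strictly upper triangular $\Xi$. Let $F(x)=(I-x\Xi)^{-1}$, and let $Z_s,\Gamma_s$ consist of the rows in block $s$. For every $x$,
$$Z_s=\big(\Gamma_s+(\Lambda_s-xI)Z_s\Xi\big)F(x).\tag{5}$$
We claim that, with probability at least $0.96$, all scales $s$ and all $w\in\mathbb R^q$ satisfy
$$\|Z_sw\|^2\ge c\,\frac{m_s}{s}\,e^{-2s/q}\int_s^{2s}\|F(x)w\|^2dx.\tag{6}$$

*Low blocks.* By (5), the rows of $Z_s$ belonging to a node $x_j$ form the matrix $\Gamma_{s,j}F(x_j)$, where $\Gamma_{s,j}$ is standard Gaussian with $m_s/q$ rows. For large $A$, all the $\Gamma_{s,j}$ have least singular value at least $\frac12\sqrt{m_s/q}$, except with probability $\sum_{i\ge0}qe^{-Aq2^i/32}\le0.01$. Hence
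$$\|Z_sw\|^2\ge\frac{m_s}{4q}\sum_{j=1}^q\|F(x_j)w\|^2.$$
The polynomial $\|F(x)w\|^2$ has degree at most $2q-2$, so Gauss–Chebyshev quadrature is exact for it. The arcsine density on $[s,2s]$ is at least $2/(\pi s)$. This proves (6).

*High blocks.* With probability at least $0.99$, each $\Gamma_s$ has least singular value at least $\sqrt{m_s}/2$. Fix such a $\Gamma$ and all other independent inputs except $H_s$. For $x\in[s,2s]$ and $i\le q$, apply Lemma 5.3 to the columns of $Z_s$, with
$$y=2x/s-3,\qquad\mathcal N_0=\operatorname{range}\Gamma_s,\qquad\phi_0=\Gamma_s(\Gamma_s^T\Gamma_s)^{-1}e_i.$$
We obtain a vector $\phi_i(x)$ with $\mathbb E\|\phi_i(x)\|^2\le Cqe^{Cq^2/m_s}/m_s$. By (5),
$$\langle\phi_i(x),Z_sw\rangle=(F(x)w)_i\qquad\text{for all }w.$$
There are at most $2q$ scales. By Markov's inequality, with probability at least $0.99$ all high blocks satisfy
$$\frac1s\int_s^{2s}\sum_i\|\phi_i(x)\|^2dx\le\frac{Cq^3e^{Cq^2/m_s}}{m_s}\le\frac{Ce^{2s/q}}{m_s}.$$
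The last step uses $q^3\le e^\kappa\le e^{s/q}$ and $q^2/m_s=s/(A\kappa q)$. Cauchy–Schwarz now gives (6).

Finally, with probability at least $0.99$ we have $\Lambda_s\succeq(s/4)I$ for all $s$. Multiply (6) by $s^2/16$ and sum, using $sm_s=A\kappa q^3$. This gives $U^TU\succeq c\kappa q^3W$. By Lemma 5.4,
$$\operatorname{tr}(U^TU)^{-1}\le\frac{C}{\kappa q^3}\sum_{r=1}^q\frac1r\le\frac C{q^3}.\qquad∎$$

*Proof of Theorem 5.1(a).* It remains to verify (ii). Condition on $\Lambda$. Let the observations at step $t$ be $z_t=G^Tv_t$, followed by the answer to $v_t$ minus the known term $(10\sigma+\tau)v_t$. Once $z_t$ is known, this second observation is
$$G(\Lambda z_t)+\sigma H_0v_t,$$
plus $-\tau e_a\langle e_a,v_t\rangle$ in a run on $M$. All observations are thus adaptive linear measurements of $(G,H_0)$, and Lemma 5.2 applies.

On the event of Lemma 5.5, consider the shifts
$$\delta G=-\tau(I-VV^T)e_a\,\rho_a^T(U^TU)^{-1}U^T,\qquad\delta H_0=-\frac\tau\sigma V\rho_a\rho_a^TV^T.$$
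They satisfy $\delta G^TV=0$ and $\delta G\,U+\sigma\,\delta H_0V=-\tau e_ae_a^TV$, which are the required constraints. In standard Gaussian coordinates their squared length is $\|\delta G\|_F^2+\frac p2\|\delta H_0\|_F^2$. Therefore
$$\mathcal I_a\le\tau^2\rho_a^T(U^TU)^{-1}\rho_a+C\alpha^2p\|\rho_a\|^4.$$
Apply (4) and Markov's inequality to $\rho_a^T(U^TU)^{-1}\rho_a$ and to $\|\rho_a\|^2$. For at least $98\%$ of the indices $a$,
$$\mathcal I_a\le\frac{C\tau^2}{pq^3}+\frac{C\alpha^2q^2}p\le\frac{C\alpha^2\kappa^4q^3}p\le Cc_0.$$
For small $c_0$ this proves (ii), and the theorem follows. ∎

Estimating all distances within a constant factor gives a constant-factor solution for $k=n-1$: discard one point of an approximately closest pair. Theorem 5.1(a) therefore shows that the exponent in Corollary 4.1 is optimal too.

## 6 Concluding Remarks

Up to factors logarithmic in $n$ and $\Delta$, constant-factor exemplar clustering takes $k^{1/3}$ products for distances of negative type. For general metrics it takes about $k$, by Theorem 5.1(b) and adaptive sampling [1, 26].

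These results count products in exact arithmetic. They matter when the action of the matrix is available and the vectors $x_i$ are not. We have not studied numerical stability or practical running time. The lower bound concerns negative-type distances as a class, so a particular subclass, such as Manhattan distances, may be easier. It also remains open whether the factor $2$ for exemplars can be beaten with about $k^{1/3}$ products.
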